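\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\bF}{\mathbf F}
\newcommand{\bW}{\mathbf W}
\newcommand{\bk}{\mathbf k}
\newcommand{\D}{\mathcal D}
\newcommand{\cC}{\mathcal C}

\begin{document}
\title{Sampling recovery on structural classes generated by an arbitrary bounded system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known rates of nonlinear sampling recovery on classes defined by conditions on coefficients require a Riesz-type inequality for the generating system. The corresponding rates of sparse approximation do not. We study these classes for an arbitrary uniformly bounded system. For the convex classes $\bW^{a,b}_A(\Psi)$ and $2\le p<\infty$ we characterize the optimal $L_p$ error from $m$ values, in the worst case over subdomains and measures. Up to logarithmic oversampling and a negligible remainder, it is $m^{-1/p}$ times the largest height at which the class interpolates an $m\times m$ identity matrix. The worst rate over all systems is therefore $m^{-1/p-\theta(a)}$, where $\theta(a)$ is defined by a covering problem for the octahedron. We prove that $\theta(a)<a$, so the rate known for Riesz systems fails by a power of $m$. In $L_2$ the worst exponent lies between $\max(a,1/2)$ and $\sqrt{a^2+1/4}$, whereas sparse approximation always achieves the exponent $a+1/2$.
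\end{abstract}

{\it Keywords and phrases}: Sampling recovery, structural condition, redundant system, interpolation.

{\it MSC classification}: Primary 41A46; Secondary 41A25, 41A63, 65D15.

\section{Introduction}

This paper continues the study of classes with a structural condition carried out by Solodov and Temlyakov \cite{ST}. Surveys of sampling recovery are given in \cite{DT} and \cite{KU}. Our goal is to find out what governs recovery on these classes when the generating system is only assumed to be bounded.

Letters $C$ and $c$ denote positive constants that depend only on fixed parameters, such as $a,b,\beta,d,p$. We write $A\ll B$ for $A\le CB$, and $\log$ is the logarithm to base $2$. Throughout, $\Omega\subset\mathbb R^d$ is compact, $\mu$ is a Borel probability measure on $\Omega$, and functions are complex valued. The optimal error of recovery of $\bF\subset\cC(\Omega)$ is
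$$
\varrho_m^o(\bF,L_p(\Omega,\mu)):=\inf_{\xi^1,\dots,\xi^m\in\Omega}\ \inf_{\mathcal M:\mathbb C^m\to L_p}\ \sup_{f\in\bF}\|f-\mathcal M(f(\xi^1),\dots,f(\xi^m))\|_p .
$$

Let $\Psi=\{\psi_\bk\}_{\bk\in\mathbb Z^d}\subset\cC(\Omega)$, and let $\Delta_j$ be the $j$th dyadic hyperbolic layer (see Section \ref{DN}). For $a>0$, $b\in\mathbb R$ and $\beta\in(0,1]$, the class $\bW^{a,b}_{A_\beta}(\Psi)$ consists of the sums $\sum_\bk c_\bk\psi_\bk$ with
$$
\Bigl(\sum_{\bk\in\Delta_j}|c_\bk|^\beta\Bigr)^{1/\beta}\le\omega_j:=2^{-aj}\max(j,1)^{(d-1)b},\qquad j=0,1,\dots.
$$
For $\beta=1$ we write $\bW^{a,b}_A(\Psi)$.

\begin{Theorem}[{\cite[Theorem 1.2]{ST}}]\label{TST}
If $\Psi$ is a uniformly bounded Riesz system in $L_2(\Omega,\mu)$ and $2\le p<\infty$, then for $v\ge2$ and $m\ge cv(\log v)^4$
$$
\varrho_m^o(\bW^{a,b}_{A_\beta}(\Psi),L_p(\Omega,\mu))\ll v^{1-1/p-1/\beta-a}(\log v)^{(d-1)(a+b)} .
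$$
\end{Theorem}

For $p=2$ this is also the bound for best $v$-term approximation, which holds for every uniformly bounded system \cite[Theorem 5.1]{ST}. One may therefore expect that the Riesz condition is needed only for the proof, at least in the convex case $\beta=1$. We show that this is false, and that recovery is controlled by a different characteristic.

Let $\tau_n(\bF)$ be the supremum of those $\tau\ge0$ for which there are $x^1,\dots,x^n\in\Omega$ and $f_1,\dots,f_n\in\bF$ with
\begin{equation}\label{tau}
f_i(x^j)=\tau\delta_{ij},\qquad 1\le i,j\le n .
\end{equation}
We call $\tau_n(\bF)$ the {\it interpolation numbers} of $\bF$. Uniform boundedness does not single out a measure, and it is inherited by subdomains. So we also consider
$$
\varrho_m^*(\bF,p):=\sup_{\Omega',\mu}\varrho_m^o(\bF|_{\Omega'},L_p(\Omega',\mu)),
$$
where $\Omega'\subset\Omega$ is compact, $\mu$ is a probability measure on $\Omega'$, and the samples are taken in $\Omega'$. The first main result is a two-sided bound for each individual system.

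\begin{Theorem}\label{M1}
Let $\|\psi_\bk\|_\infty\le1$ for all $\bk$, let $2\le p<\infty$ and $R\ge1$, and put $\bW:=\bW^{a,b}_A(\Psi)$. There are constants $c,C$, depending only on $a,b,d,p,R$, such that for $v\ge2$ and $m\ge cv(\log v)^4$
$$
(m+1)^{-1/p}\tau_{m+1}(\bW)\le\varrho_m^*(\bW,p)\le C\bigl(v^{-1/p}\tau_v(\bW)+v^{-R}\bigr).
$$
\end{Theorem}

The factor $v^{-1/p}$ comes from the structural condition. For the Lipschitz ball on an interval, for example, both $\tau_m$ and the error of recovery have order $1/m$. We prove the upper bound for the convex hull of any dictionary with polylogarithmic metric entropy (Theorem \ref{GT}). This also gives the sharp power rate for convex hulls of ridge functions (Corollary \ref{Cor}).

To describe the worst system, let $e_1,\dots,e_M$ be the unit vectors of $\mathbb C^M$ and put
$$
\Lambda_{a,\beta}(M):=\inf\Bigl(\sum_i\|\phi_i\|_\infty^{1/a}\Bigr)^a .
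$$
The infimum is over all finite families $\{\phi_i\}\subset\mathbb C^M$ such that every $e_y$ has a representation $\sum_ic_i\phi_i$ with $\sum_i|c_i|^\beta\le1$. We call such families {\it admissible}. By Lemma \ref{Llim} below, the limit
$$
\theta(a,\beta):=\lim_{M\to\infty}\frac{\log\Lambda_{a,\beta}(M)}{\log M}
$$
exists. We set $\theta(a):=\theta(a,1)$.

\begin{Theorem}\label{M2}
{\rm (i)} Let $2\le p<\infty$. For every system with $\|\psi_\bk\|_\infty\le1$, every $\mu$ and $m\ge2$,
$$
\varrho_m^o(\bW^{a,b}_A(\Psi),L_p(\Omega,\mu))\ll m^{-1/p-\theta(a)}(\log m)^C .
$$
{\rm (ii)} For every $a>0$ and $\beta\in(0,1]$ there is a system $\Psi\subset\cC(\mathbb T^d)$ with $\|\psi_\bk\|_\infty\le1$ such that for all $b$, $1\le p\le\infty$ and $\varepsilon>0$
$$
\varrho_m^o(\bW^{a,b}_{A_\beta}(\Psi),L_p(\mathbb T^d))\gg m^{-1/p-\theta(a,\beta)-\varepsilon}.
$$
The even layers of $\Psi$ together satisfy the lower Riesz inequality, and so do the odd layers.
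\end{Theorem}

\begin{Theorem}\label{M3}
For all $a>0$ and $\beta\in(0,1]$
\begin{equation}\label{th1}
\max\Bigl(a-\frac12,0\Bigr)\le\theta(a,\beta)\le\sqrt{\Bigl(a+\frac1{2\beta}\Bigr)^2-a}-\frac1{2\beta}<a .
\end{equation}
If $k\in\mathbb N$ and $a\le1/(3k)$, then
\begin{equation}\label{th2}
\theta(a)\le a(k+1)\binom{2k}{k}^{-1}.
\end{equation}
\end{Theorem}

Consider $\beta=1$ and $p=2$. For Riesz systems the exponent of decay is at least $a+1/2$. The worst exponent over all bounded systems is exactly $1/2+\theta(a)$, and
$$
\max(a,1/2)\le 1/2+\theta(a)\le\sqrt{a^2+1/4}.
$$
Linear recovery always achieves the exponent $a$ (see Section \ref{H}). For the system of Theorem \ref{M2}, no method improves this exponent by more than $1/(8a)$. For small $a$, (\ref{th2}) gives $\theta(a)\le e^{-c/a}$, so the decay across the layers adds almost nothing to the exponent $1/2$.

We do not determine the value of $\theta(a)$, and we do not know whether the first inequality in (\ref{th1}) is strict. The matching upper bounds are proved only for $\beta=1$ and $2\le p<\infty$. For $\beta<1$ they remain valid by inclusion, but need not be sharp.

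\section{Historical remarks}\label{H}

For linear recovery there is a bound that needs no assumption on the approximating subspace. Temlyakov \cite{T1} proved that $Cn$ values suffice to recover a compact class $\bF$ in $L_2$ with error at most $Cd_n(\bF,L_\infty)$, where $d_n$ is the Kolmogorov width. For our classes this gives $m^{-a}$, up to logarithms, for every bounded system.

Jahn, Ullrich and Voigtlaender \cite{JUV} bounded the error of nonlinear recovery by best sparse approximation in bounded orthonormal systems. Dai and Temlyakov obtained bounds of this kind through universal discretization (see \cite{DT}), and Theorem \ref{TST} belongs to that line. The trigonometric case is studied further in \cite{MSU} and \cite{Mo}, and Fourier-analytic Barron classes are treated in \cite{Vo}.

The closest result on weakening the assumptions is due to Dai, Ran and Temlyakov \cite[Theorem 1.4]{DRT}. They prove the $L_2$ bound of Theorem \ref{TST} with $m\ge cv(\log v)^3$, assuming only the lower Riesz inequality and a common square-integrable majorant. Theorems \ref{M2} and \ref{M3} show that their remaining Riesz-type assumption cannot be dropped, even for a union of two systems that satisfy it.

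Several of our tools come from other fields.
\begin{itemize}
\item The numbers $\tau_n$ are a scale-sensitive relative of the star number in active learning \cite{HY} and of non-redundancy in sparsification \cite{BG}.
\item The leave-one-out argument in Lemma \ref{Lhalf} is standard; see \cite{GW}.
\item Lemma \ref{Lmargin} is a form of the margin bound of \cite{SFBL}, based on Maurey's empirical method; see also \cite{SST}.
\item Lemma \ref{Lhash} is the random construction of Bloom filters \cite{Bl}, related to superimposed codes \cite{KS}.
\item The proof of (\ref{th2}) restricts polynomials to lines, as in low-degree testing \cite{RS}, and uses the standard series that corrects an approximate idempotent.
\end{itemize}
Applied directly to our classes, Lemma \ref{Lmargin} gives only the exponent $1/2$. The key step in Theorem \ref{M1} is to apply it to a modified dictionary, built from a first group of samples.

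\section{Some definitions and notations}\label{DN}

The layer $\Delta_j$ is the union of the blocks
$$
\{\bk\in\mathbb Z^d:\ [2^{s_i-1}]\le|k_i|<2^{s_i},\ i=1,\dots,d\}
$$
over nonnegative integers $s_i$ with $s_1+\dots+s_d=j$. Here $[\,\cdot\,]$ is the integer part. Thus $2^j\le|\Delta_j|\le2^j(j+1)^{d-1}$.

The {\it lower Riesz inequality} for a system is $\sum|c_\bk|^2\le K\|\sum c_\bk\psi_\bk\|_2^2$ for all finite sums. In \cite{ST} it is called the Bessel condition.

For $\D\subset\cC(\Omega)$, let $A_1(\D)$ be the uniform closure of the set of finite sums $\sum c_ig_i$ with $g_i\in\D$ and $\sum|c_i|\le1$.

\medskip
{\bf Condition E($\kappa$).} There is a constant $K$ such that $\|g\|_\infty\le K$ for $g\in\D$, and for each $\gamma\in(0,1]$ the set $\D$ contains a $\gamma$-net in the uniform norm with at most $\exp(K(\log(2/\gamma))^\kappa)$ elements.
\medskip

Under this condition $A_1(\D)$ is compact in $\cC(\Omega)$.

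\begin{Definition}
Fix $\beta$ and a finite set $X$. A matrix $E$ on $X\times X$ has type $(v,w)$ if there are at most $v$ functions on $X$, bounded by $1$ in modulus, such that each column of $E$ is a linear combination of them with $(\sum|c_i|^\beta)^{1/\beta}\le w$.
\end{Definition}

The entrywise product of matrices of types $(v,w)$ and $(v',w')$ has type $(vv',ww')$. Suppose that the identity matrix on $X$ equals $E_0+\dots+E_J$, where $E_j$ has type $(v_j,w_j)$. Multiplying the functions for $E_j$ by $(J+1)^{1/\beta}w_j$, we get an admissible family. Hence
\begin{equation}\label{blocks}
\Lambda_{a,\beta}(|X|)\le(J+1)^{a+1/\beta}\max_jv_j^aw_j .
\end{equation}

\section{Some known results}\label{K}

For a finite set $\xi\subset\Omega$ put $r(\xi):=\sup\{\|f\|_p:f\in\bF,\ f|_\xi=0\}$.

\begin{Lemma}[see \cite{TWW}]\label{Lrad}
If $\bF=-\bF$, then $\varrho_m^o(\bF,L_p)\ge\inf_{|\xi|\le m}r(\xi)$. If $\bF$ is also convex, then $\varrho_m^o(\bF,L_p)\le2\inf_{|\xi|\le m}r(\xi)$.
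\end{Lemma}

We use two classical facts. By Hoeffding's inequality, the mean of $s$ independent random variables with values in $[-2,2]$ deviates from its expectation by more than $t$ with probability at most $2e^{-st^2/8}$. By the Schwartz--Zippel lemma, a nonzero polynomial of degree at most $k$ over the field $\mathbb F_q$ vanishes on at most the fraction $k/q$ of all points.

The next lemma is known in essence \cite{SFBL,SST}. We prove it in the form that we need.

\begin{Lemma}\label{Lmargin}
Let $g_1,\dots,g_N$ be Borel functions on $\Omega$ with $|g_i|\le1$ everywhere, and let $m\ge2$. There is a set $\xi$ of at most $m$ points with the following property. If $g=\sum c_ig_i$, $\sum|c_i|\le1$, and $|g|\le1/m$ on $\xi$, then
$$
\|g\|_2^2\le Cm^{-1}(\log m)^2\log(2N),
$$
where $C$ is an absolute constant.
\end{Lemma}

\begin{proof}
Every such $g$ is a convex combination of the $4N$ functions $\pm2g_j$, $\pm2ig_j$. Let $\lambda$ run over the numbers $2^{-l}$ with integer $0\le l\le\log m$, and put $s_\lambda:=\lceil16\lambda^{-2}\ln(16m)\rceil$. Let $\mathcal H_\lambda$ be the set of means of $s_\lambda$ of these functions, with repetitions allowed. Then $|\mathcal H_\lambda|\le(4N)^{s_\lambda}$.

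Consider the sets $\{|h|>2\lambda\}$, $h\in\mathcal H_\lambda$, whose measure exceeds $\epsilon_\lambda:=2s_\lambda\ln(4N)/m$. The probability that $m$ independent $\mu$-distributed points miss one of them is at most $\sum_\lambda(4N)^{-s_\lambda}<1$. Fix a set $\xi$ that meets all of them.

Given $g$ and $\lambda$, let $h\in\mathcal H_\lambda$ be the mean of $s_\lambda$ independent functions drawn according to the convex representation of $g$. Hoeffding's inequality for the real and imaginary parts gives, for every $x$,
$$
\mathbb P\{|h(x)-g(x)|>\lambda\}\le4e^{-s_\lambda\lambda^2/16}\le1/(4m).
$$
By the union bound and Markov's inequality, some $h$ satisfies both $|h-g|\le\lambda$ on $\xi$ and $\mu\{|h-g|>\lambda\}\le1/m$. Then $|h|\le2\lambda$ on $\xi$, so $\mu\{|h|>2\lambda\}\le\epsilon_\lambda$. Therefore
$$
\mu\{|g|>3\lambda\}\le\epsilon_\lambda+1/m\le C\lambda^{-2}m^{-1}\log m\,\log(2N).
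$$
It remains to use $\|g\|_2^2\le(6/m)^2+\sum_\lambda(6\lambda)^2\mu\{|g|>3\lambda\}$.
\end{proof}

\section{New results}\label{N}

We begin with the upper bounds. In the first two lemmas $\bF=A_1(\D)$ is bounded, $v\ge2$, $\delta>0$, and
$$
T:=\tau_v(\bF)+2v\delta .
$$

\begin{Lemma}\label{Ldiag}
There are no $x^1,\dots,x^v\in\Omega$ and $f_1,\dots,f_v\in\bF$ such that $|f_i(x^i)|\ge T$ for all $i$ and $|f_i(x^j)|\le\delta$ for all $j\ne i$.
\end{Lemma}

\begin{proof}
Suppose that they exist. After multiplying $f_i$ by a scalar of modulus at most $1$, we may assume that $f_i(x^i)=T$. The matrix $U=(f_i(x^j))_{j,i}$ differs from $TI$ by a matrix of norm at most $v\delta$ on $\ell_1^v$. Hence $\|U^{-1}\|_{1\to1}\le(T-v\delta)^{-1}$. Each vector $(T-v\delta)e_j$ is thus the trace of a function $\sum c_if_i$ with $\sum|c_i|\le1$. This gives $\tau_v(\bF)\ge T-v\delta>\tau_v(\bF)$, a contradiction.
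\end{proof}

For a finite set $\eta\subset\Omega$ define the open set
$$
B(\eta):=\{x:\ |f(x)|>T\text{ for some }f\in\bF\text{ with }|f|<\delta\text{ on }\eta\}.
$$

\begin{Lemma}\label{Lhalf}
For every $s\in\mathbb N$ there is a set $\eta$ with $|\eta|\le2vs$ and $\mu(B(\eta))\le2^{-s}$.
\end{Lemma}

\begin{proof}
Let $\nu$ be a probability measure, and let $x^1,\dots,x^{2v}$ be independent with distribution $\nu$. The events $x^i\in B(\{x^j:j\ne i\})$ are open subsets of $\Omega^{2v}$ and have equal probabilities. By Lemma \ref{Ldiag}, fewer than $v$ of them can occur together. So each has probability less than $1/2$. By Fubini's theorem, $\nu(B(\eta'))\le1/2$ for some $\eta'$ with $|\eta'|<2v$.

Apply this first to $\nu=\mu$. If $\eta$ has been chosen and $\mu(B(\eta))>0$, apply it to the normalized restriction of $\mu$ to $B(\eta)$, and add $\eta'$ to $\eta$. Since $B(\eta\cup\eta')\subset B(\eta)\cap B(\eta')$, each step at least halves the measure.
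\end{proof}

\begin{Theorem}\label{GT}
Let $\D$ satisfy Condition E($\kappa$) with $\kappa\ge1$, and let $\bF=A_1(\D)$, $2\le p<\infty$, $R\ge1$. There are constants $c,C$, depending only on $K,\kappa,p,R$, such that for $v\ge2$ and $m\ge cv(\log v)^{\kappa+2}$
$$
(m+1)^{-1/p}\tau_{m+1}(\bF)\le\varrho_m^*(\bF,p)\le C\bigl(v^{-1/p}\tau_v(\bF)+v^{-R}\bigr).
$$
\end{Theorem}

\begin{proof}
For the lower bound, take points and functions as in (\ref{tau}) with $n=m+1$ and $\tau>0$. Let $\Omega'$ consist of these points, and let $\mu$ be uniform on $\Omega'$. Any $m$ samples in $\Omega'$ miss some $x^i$. The function $f_i$ vanishes on them and has norm $\tau(m+1)^{-1/p}$, so Lemma \ref{Lrad} applies.

Restriction to a subdomain preserves Condition E($\kappa$) and does not increase $\tau_v$. It is therefore enough to prove the upper bound for $\Omega'=\Omega$.

{\it Step 1. The first group of points.} Put $\delta:=v^{-R-1}$, so that $T=\tau_v(\bF)+2v^{-R}$. By Lemma \ref{Lhalf} there is a set $\eta$ with $|\eta|\le Cv\log v$ and $\mu(B(\eta))\le v^{-pR}$. Put $G:=\Omega\setminus B(\eta)$.

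{\it Step 2. The modified dictionary.} Let $Y$ be the linear span of $\bF$, with the norm $\|\cdot\|_\bF$ whose unit ball is $\bF$. Fix $x\in G$. By homogeneity,
$$
|f(x)|\le T\max\bigl(\|f\|_\bF,\ \delta^{-1}\max_{y\in\eta}|f(y)|\bigr),\qquad f\in Y.
$$
Equip $Y\oplus\mathbb C^\eta$ with the norm $\max(\|f\|_\bF,\delta^{-1}\|z\|_\infty)$. The functional $(f,f|_\eta)\mapsto f(x)$ has norm at most $T$. Extend it to the whole space by the Hahn--Banach theorem, and let $\alpha_y(x)$, $y\in\eta$, be the coefficients of the extension on $\mathbb C^\eta$. Then
\begin{equation}\label{HB}
\sum_{y\in\eta}|\alpha_y(x)|\le\frac T\delta,\qquad\Bigl|f(x)-\sum_{y\in\eta}\alpha_y(x)f(y)\Bigr|\le T\quad\text{for }f\in\bF .
\end{equation}

The class $\bF$ is equicontinuous. Split $G$ into finitely many Borel sets on each of which every $f\in\bF$ oscillates by at most $T$. On each set use the coefficients of one of its points. The functions $\alpha_y$ are then Borel, and the second inequality in (\ref{HB}) holds with $2T$ in place of $T$. Define
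$$
Lf:=\frac1{2T}\Bigl(f-\sum_{y\in\eta}f(y)\alpha_y\Bigr)\ \text{ on }G,\qquad Lf:=0\ \text{ off }G .
$$
The operator $L$ is linear. Since $T\ge\delta$, at every point we have
\begin{equation}\label{L}
|Lf|\le1\ \text{ for }f\in\bF,\qquad|Lf|\le\delta^{-1}\|f\|_\infty\ \text{ for }f\in\cC(\Omega).
\end{equation}

{\it Step 3. The second group of points.} Put $n:=\lceil v(\log v)^{\kappa+2}\rceil$ and $\gamma:=\delta/n$. Choose a $\gamma$-net $g_1,\dots,g_N$ in $\D$ with $\log(2N)\le C(\log v)^\kappa$. Let $\xi$ be the set of at most $n$ points given by Lemma \ref{Lmargin} for the functions $Lg_1,\dots,Lg_N$.

Let $f\in\bF$ vanish on $\eta\cup\xi$. Then $f=2T\,Lf$ on $G$, and $Lf=0$ on $\xi$. Choose $f_0=\sum c_ig_i$ with $\sum|c_i|\le1$ and $\|f-f_0\|_\infty\le\gamma$. By (\ref{L}), $|Lf_0-Lf|\le1/n$ everywhere. So Lemma \ref{Lmargin} applies to $Lf_0$, and we get $\|Lf\|_2\le Cv^{-1/2}$. Since $|Lf|\le1$ and $p\ge2$, it follows that $\|Lf\|_p\le Cv^{-1/p}$. Thus
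$$
\|f\|_p\le2T\|Lf\|_p+K\mu(B(\eta))^{1/p}\le C\bigl(v^{-1/p}\tau_v(\bF)+v^{-R}\bigr).
$$
As $|\eta\cup\xi|\le cv(\log v)^{\kappa+2}$, Lemma \ref{Lrad} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{M1}]
Put
$$
\D:=\Bigl\{\sum_{j\ge0}\omega_jz_j\psi_{\bk_j}:\ \bk_j\in\Delta_j,\ |z_j|\le1\Bigr\}.
$$
The class $\bW$ is compact and absolutely convex, and it contains $\D$. A finite sum of convex hulls is the convex hull of the sum. Hence every partial sum, over finitely many layers, of a function from $\bW$ lies in the convex hull of $\D$. So $\bW=A_1(\D)$.

To get a $\gamma$-net of $\D$, set $z_j=0$ for $j>C\log(2/\gamma)$, and take the other $z_j$ from a $c\gamma$-net of the unit disc. For each remaining $j$ there are at most $(2/\gamma)^{C}$ pairs $(\bk_j,z_j)$. Thus Condition E(2) holds with $K=K(a,b,d)$, and Theorem \ref{GT} applies.
\end{proof}

We give two further applications. Let $\mathbf A^r$, $r>0$, be the class of functions on $[0,2\pi]^d$ whose Fourier coefficients satisfy $\sum_{[2^{j-1}]\le\|\bk\|_\infty<2^j}|\hat f(\bk)|\le2^{-rj}$ for $j\ge0$. For $k\in\mathbb N$, let $\mathcal R_k$ be the set of ridge functions $((u,x)-t)_+^k$, $|u|=1$, $|t|\le2$, on the unit ball of $\mathbb R^d$.

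\begin{Corollary}\label{Cor}
For $2\le p<\infty$ and $m\ge2$
$$
\varrho_m^*(\mathbf A^r,p)\ll\Bigl(\frac{m}{(\log m)^4}\Bigr)^{-r/d-1/p},\qquad
\varrho_m^*(A_1(\mathcal R_k),p)\ll\Bigl(\frac{m}{(\log m)^3}\Bigr)^{-k/d-1/p}.
$$
Both powers of $m$ are sharp already for the Lebesgue measure on the whole domain.
\end{Corollary}

\begin{proof}
The proof of Theorem \ref{M1} shows that $\mathbf A^r=A_1(\D)$ for some $\D$ with Condition E(2). The set $\mathcal R_k$ satisfies E(1), because it depends on $(u,t)$ in a Lipschitz way. We estimate $\tau_v$. For the first class, fix an integer $k>r$.

Let $D$ be the dimension of the space of polynomials of degree less than $k$. Take $v$ points as in (\ref{tau}), with $v$ large and $\tau>0$. Some $D+1$ of them lie in a cube of side $h\le Cv^{-1/d}$. There is a functional $\nu(f)=\sum\nu_jf(x^j)$, supported on these points, which annihilates those polynomials and has $\max|\nu_j|=1$. If $|\nu_i|=1$, then $\tau=|\nu(f_i)|$. By Taylor's formula,
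$$
|\nu(g)|\ll h^k\ \text{ for }g\in\mathcal R_k,\qquad|\nu(e^{i(\bk,\cdot)})|\ll\min(1,(h\|\bk\|_\infty)^k).
$$
Hence $\tau_v(A_1(\mathcal R_k))\ll v^{-k/d}$ and, after summation over the layers, $\tau_v(\mathbf A^r)\ll v^{-r/d}$. Theorem \ref{GT} gives the upper bounds.

The lower bound $m^{-r/d-1/p}$ for $\mathbf A^r$ is due to Temlyakov; see \cite[(1.6)]{ST}. For the ridge class, fix a smooth $\varphi\ne0$ supported in the unit ball. Fourier inversion in polar coordinates gives
$$
\varphi(x)=\int_{|u|=1}g_u((u,x))\,du,\qquad g_u(t)=c\int_0^\infty\rho^{d-1}\hat\varphi(\rho u)e^{i\rho t}\,d\rho .
$$
The derivatives of $g_u$ of order at most $k$ are uniformly bounded. The Fourier transform of $g_u^{(k+1)}$ is uniformly bounded in $H^1(\mathbb R)$, so $\|g_u^{(k+1)}\|_{L_1(\mathbb R)}\ll1$. The same bounds hold for $F(s):=h^kg_u((s-s_0)/h)$ when $0<h\le1$. On $[-1,1]$ we have
$$
F(s)=P(s)+\frac1{k!}\int_{-1}^1F^{(k+1)}(t)(s-t)_+^k\,dt,
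$$
where $P$ has degree at most $k$ and bounded coefficients. The polynomial $P$ is a bounded combination of $k+1$ fixed functions $(s-t)_+^k$ with $t\in[-2,-1]$. Therefore $ch^k\varphi((x-z)/h)\in A_1(\mathcal R_k)$ for all $z$. Given $m$ points, take $h=cm^{-1/d}$ and choose $z$ so that the support of this function lies in the unit ball and avoids the points. Lemma \ref{Lrad} gives the lower bound $ch^{k+d/p}$.
\end{proof}

We now turn to the worst case over all systems.

\begin{Lemma}\label{Llim}
The limit $\theta(a,\beta)$ exists, belongs to $[0,a]$, and satisfies $\Lambda_{a,\beta}(M)\ge M^{\theta(a,\beta)}$ for all $M$.
\end{Lemma}

\begin{proof}
Write $\Lambda=\Lambda_{a,\beta}$. Clearly $1\le\Lambda(M)\le M^a$. Restrictions and tensor products of admissible families are admissible. So $\Lambda$ is nondecreasing and $\Lambda(MM')\le\Lambda(M)\Lambda(M')$. For fixed $M_0\ge2$ this gives $\Lambda(M)\le\Lambda(M_0)^{\lceil\log M/\log M_0\rceil}$. Hence $\log\Lambda(M)/\log M$ converges to its infimum over $M\ge2$.
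\end{proof}

\begin{proof}[Proof of Theorem \ref{M2}]
(i) Let $f_1,\dots,f_v\in\bW^{a,b}_A(\Psi)$ satisfy (\ref{tau}) on a set $X$, with $\tau>0$. Put $n:=\lceil\log v\rceil$, and let $r_y$ be the part of $f_y$ coming from the layers $j>n$. Then $\|r_y\|_\infty\ll v^{-a}n^{C}$. Restrict to $X$ the functions $\omega_j\psi_\bk$, $\bk\in\Delta_j$, $j\le n$, and $r_1,\dots,r_v$. Multiplied by $(n+2)/\tau$, they form an admissible family for $\beta=1$. Therefore
$$
v^{\theta(a)}\le\Lambda_{a,1}(v)\le\frac{n+2}\tau\Bigl(\sum_{j\le n}|\Delta_j|\omega_j^{1/a}+\sum_{y=1}^v\|r_y\|_\infty^{1/a}\Bigr)^a\ll\frac{n^C}\tau .
$$
So $\tau_v(\bW^{a,b}_A(\Psi))\ll v^{-\theta(a)}(\log v)^C$. Now apply Theorem \ref{M1} with $R=a+1$.

(ii) Let $s\in\mathbb N$, $M=2^s$ and $\Lambda_s:=\Lambda_{a,\beta}(M)$. Take a nearly optimal admissible family and order it by decreasing norms, so that $\|\phi_i\|_\infty\le2\Lambda_si^{-a}$. Keep the first $M$ vectors. Replace the others by the $M$ tails $\sum_{i>M}c_i\phi_i$ of the representations of $e_1,\dots,e_M$. We get vectors $\phi_{s,1},\dots,\phi_{s,2M}$ with
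$$
\|\phi_{s,i}\|_\infty\le L_si^{-a},\qquad L_s:=2^{a+1}\Lambda_s,
$$
and each $e_y$ equals $\sum_ic_i\phi_{s,i}$ with $\sum_i|c_i|^\beta\le2$.

All functions below depend only on $x_1\in[0,2\pi]$. Split $[0,\pi]$ into $M$ equal intervals, and let $u_{s,y}$ be the tent function of height $1$ on the $y$th interval. Put
$$
g_{s,i}:=L_s^{-1}i^a\sum_{y=1}^M\phi_{s,i}(y)u_{s,y}.
$$
Then $|g_{s,i}|\le1$. Let $\chi_n:=e^{4inx_1}\sin x_1$ on $[\pi,2\pi]$ and $\chi_n:=0$ on $[0,\pi]$. The functions $\chi_n$ are continuous and orthogonal, and $\|\chi_n\|_2^2=1/4$.

Assign distinct even numbers $n(s,i)$ to the pairs $(s,i)$. Let $j(s,i)$ be the least even $j$ with $2^j\ge2s^2i$. Place $g_{s,i}+\chi_{n(s,i)}$ in the layer $j(s,i)$, and place $\chi_{n(s,i)}$ in the next layer. There is room for this, since at most $2^{j-1}\sum_ss^{-2}<2^j$ pairs have $j(s,i)=j$. Fill the remaining positions with distinct $\chi_n$ with odd $n$. This defines $\Psi$. On $[\pi,2\pi]$ the elements of the even layers are distinct functions $\chi_n$, so they satisfy the lower Riesz inequality with $K=4$. The same holds for the odd layers.

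For each $y$ we have
$$
u_{s,y}=L_s\sum_{i\le2M}c_ii^{-a}\bigl((g_{s,i}+\chi_{n(s,i)})-\chi_{n(s,i)}\bigr).
$$
Here $i^{-a}\le(8s^2)^a2^{-aj(s,i)}$ and $j(s,i)\le Cs$. Consequently
$$
cs^{-C}\Lambda_s^{-1}u_{s,y}\in\bW^{a,b}_{A_\beta}(\Psi).
$$
Given $m$, choose $s$ with $2^{s-1}\le m<2^s$. For any $m$ points, one of the functions $u_{s,y}$ vanishes at all of them, and $\|u_{s,y}\|_p\gg2^{-s/p}$. Lemmas \ref{Lrad} and \ref{Llim} complete the proof.
\end{proof}

It remains to estimate $\theta$. We approximate the indicators of single points by means of indicators from a shorter list, and then repeat this for the new list. Small errors can be placed in distant layers, so only a short list has to carry large coefficients.

\begin{Lemma}\label{Lhash}
Let $S_1,\dots,S_v$ be subsets of a finite set $X$, with each point in at most $t$ of them. Let $h,\ell\in\mathbb N$ satisfy $v|X|<2^{6\ell}$. Then there is a list of $th^2\ell$ subsets of $X$, with each point in at most $th\ell$ of them, such that every indicator $\mathbf 1_{S_i}$ is within uniform distance $6/h$ of a mean of $h\ell$ indicators from the new list.
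\end{Lemma}

\begin{proof}
Take independent uniformly random maps $\pi_\nu:\{1,\dots,v\}\to\{1,\dots,th\}$, $1\le\nu\le h\ell$, and put
$$
S'_{\nu,z}:=\bigcup_{i:\,\pi_\nu(i)=z}S_i .
$$
For each $\nu$, a point lies in at most $t$ of these sets. Approximate $\mathbf 1_{S_i}$ by the mean over $\nu$ of the indicators of $S'_{\nu,\pi_\nu(i)}$. On $S_i$ this mean equals $1$.

If $x\notin S_i$, the events $x\in S'_{\nu,\pi_\nu(i)}$ are independent, and each has probability at most $1/h$. At least $6\ell$ of them occur with probability at most
$$
\binom{h\ell}{6\ell}h^{-6\ell}\le(e/6)^{6\ell}\le2^{-6\ell}.
$$
A union bound over the pairs $(x,i)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{M3}]
{\it The lower bound in (\ref{th1}).} Let $\{\phi_i\}$ be admissible and ordered by decreasing norms, and put $A:=(\sum\|\phi_i\|_\infty^{1/a})^a$. Then $\|\phi_i\|_\infty\le Ai^{-a}$. Let $P$ be the orthogonal projection of $\ell_2^M$ onto the complement of the span of $\phi_i$, $i\le M/2$. Its rank is at least $M/2$, so for some $y$
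$$
2^{-1/2}\le\|Pe_y\|_2\le\max_{i>M/2}\|\phi_i\|_2\le M^{1/2}A(M/2)^{-a}.
$$
Thus $\theta(a,\beta)\ge a-1/2$. Nonnegativity is part of Lemma \ref{Llim}.

{\it The upper bound in (\ref{th1}).} Let $\lambda$ be the smaller root of
$$
\lambda^2-(2a+1/\beta)\lambda+a=0 .
$$
The left side is positive at $0$ and negative at $1/2$, so $0<\lambda<1/2$. The claimed bound is $a-\lambda$. With $\sigma:=1/\beta-1$, the equation can be written as
\begin{equation}\label{root}
(a+\sigma)\frac\lambda{1-\lambda}=a-\lambda .
\end{equation}

Fix $J\in\mathbb N$ and let $|X|=M\to\infty$. Put $\ell:=\lceil\log M\rceil$ and, for $0\le j\le J$,
$$
h_j:=\lceil M^{\lambda^j}\rceil,\qquad t_j:=\prod_{i=1}^j(h_i\ell),\qquad v_j:=t_jh_j .
$$
Then $t_0=1$ and $v_0=M$. With $s_j:=\lambda(1-\lambda^j)/(1-\lambda)$ we have
$$
t_j=M^{s_j+o(1)},\qquad v_j=M^{s_j+\lambda^j+o(1)}.
$$
Since $\lambda<1/2$, we have $s_j+\lambda^j\le1$, so $v_jM<2^{6\ell}$ for large $M$.

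Let list $0$ consist of the singletons of $X$. For $j<J$, obtain list $j+1$ from list $j$ by Lemma \ref{Lhash} with $t=t_j$ and $h=h_{j+1}$. By induction, list $j$ has $v_j$ sets, and each point lies in at most $t_j$ of them. Each indicator of list $j<J$ is a mean of $h_{j+1}\ell$ indicators of list $j+1$, plus an error function bounded by $6/h_{j+1}$. There are $v_j$ error functions at level $j$.

Start from $e_y$ and substitute these identities successively. After $j$ steps, the main term is a convex combination of at most $t_j$ indicators of list $j$. By H\"older's inequality, its coefficients have $\ell_\beta$ quasi-norm at most $t_j^\sigma$. The error made at the next step has the same coefficients. Hence the identity matrix equals $E_0+\dots+E_J$, where $E_j$ has type $(v_j,w_j)$ with
$$
w_j=6t_j^\sigma/h_{j+1}\quad(j<J),\qquad w_J=t_J^\sigma .
$$
For $j<J$, the exponent of $M$ in $v_j^aw_j$ is, up to $o(1)$,
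$$
(a+\sigma)s_j+a\lambda^j-\lambda^{j+1}=(a-\lambda)(1-\lambda^j)+(a-\lambda)\lambda^j=a-\lambda,
$$
where we used (\ref{root}). For $j=J$ the exponent is $a-\lambda+\lambda^{J+1}$. By (\ref{blocks}), $\theta(a,\beta)\le a-\lambda+\lambda^{J+1}$. Now let $J\to\infty$.

{\it The bound (\ref{th2}).} Here $\beta=1$. Let $q\ge8k$ be prime, and let $X$ be the set of polynomials over $\mathbb F_q$ in $k$ variables of degree at most $k$. Then $|X|=q^D$ with $D:=\binom{2k}k$. For $x,y\in X$, let $G(x,y)$ be the fraction of points $u\in\mathbb F_q^k$ with $x(u)=y(u)$. Thus $G=1$ on the diagonal and $G\le k/q$ elsewhere. All operations on matrices below are entrywise.

Each column of $2G-1$ is a mean of functions of the form $x\mapsto2\cdot\mathbf 1_{\{x(u)=z\}}-1$, with $u\in\mathbb F_q^k$ and $z\in\mathbb F_q$. So $2G-1$ has type $(q^{k+1},1)$.

Put $E:=G(1-G)$. The entry $E(x,y)$ is the probability that $x$ and $y$ agree at the first of two independent random points and differ at the second. Two distinct points determine a line. Hence
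$$
E(x,y)=(1-q^{-k})\,\mathbb E_l\,\frac{n_l(q-n_l)}{q(q-1)},
$$
where $l$ is a uniformly random affine line and $n_l$ is the number of points of $l$ at which $x$ and $y$ agree. Either $n_l\le k$ or $n_l=q$, so the last fraction is at most $k/q$. As a function of $x$, this fraction is determined by $l$ and by the restriction of $y$ to $l$. There are at most $q^{2k-1}$ lines, and at most $q^{k+1}$ restrictions to each. Therefore $E$ has type $(q^{3k},k/q)$.

We have $(2G-1)^2=1-4E$ and $0\le4E\le1/2$. Also, $2G-1$ is positive on the diagonal and negative elsewhere. Thus the identity matrix equals
$$
\frac12+\frac12(2G-1)(1-4E)^{-1/2}=\frac12+\frac12(2G-1)\sum_{n=0}^\infty\binom{2n}nE^n .
$$
The constant term has type $(1,1)$. The term with index $n<D$ has type $(q^{k+1+3kn},(4k/q)^n)$. The sum of the remaining terms is bounded by $(4k/q)^D$. Using its own columns as the list of functions, we see that it has type $(q^D,(4k/q)^D)$.

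Since $3ka\le1$, each of these $D+2$ types $(v,w)$ satisfies $v^aw\le C(k)q^{a(k+1)}$. By (\ref{blocks}), $\Lambda_{a,1}(q^D)\ll q^{a(k+1)}$. Letting $q\to\infty$ gives (\ref{th2}).
\end{proof}

\end{document}
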